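# Descriptor Collapse: Sharp Worst-Case Rates for PCA Refinement of Exact Quality-Diversity Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised Quality-Diversity (QD) methods learn behavior descriptors from the archives that those descriptors produce. AutoQD does so by fitness-weighted PCA of $D$-dimensional policy embeddings. We determine how much diversity this feedback can destroy when embeddings and optimization are exact and the archive is an infinitely fine grid over the whole descriptor range. We measure a $k$-dimensional descriptor by its *spread*, the largest generalized variance that a population can have along it. One refinement divides the spread by at most $(k+2)(k+3)/(k+1)$. This factor is approached at each of $\lfloor D/k\rfloor-1$ consecutive refinements in finite MDPs chosen after the random features. For fixed $k$ and $D\ge2k$, the worst-case loss after $T$ refinements is $\exp(\Theta(\min\{T,D\}))$. Exponential collapse also occurs from a random initial descriptor, and under every continuous weighting by normalized fitness. With enough features, fine enough grids and a suitable start, it occurs in true MMD for an MDP fixed in advance. In contrast, optimal-design weights never lose spread, and from a random start they keep an $\Omega(k/D)$ fraction of the best spread with probability $3/4$. No rule that sees only earlier archives can guarantee more than an $O((k+\log T)/D)$ fraction.

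## 1 Introduction

Quality-Diversity optimization looks for the best policy at every value of a behavior descriptor (Mouret and Clune, 2015). Good descriptors are hard to design, so several methods learn them during the search (Cully, 2019; Grillotti and Cully, 2022). AutoQD (Hedayatian and Nikolaidis, 2026) embeds occupancy measures with random Fourier features. It then alternates between filling an archive and replacing the descriptor by the archive's top $k$ fitness-weighted principal components.

The theory behind AutoQD concerns the embedding, whose distances approximate the Maximum Mean Discrepancy (MMD). The alternation is supported by experiments, and its authors note that it can settle early on a narrow family of behaviors. One might hope that more features, more rollouts and a stronger optimizer would make it safe. After all, the archive varies at least as much along its principal components as along the old descriptor.

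In this paper, we show that the alternation can lose diversity exponentially even when all of these components are perfect, and we find the exact rate. An archive fills its own descriptor range evenly, but in other directions it may sit at the extremes. A uniform variable on $[-1,1]$ has variance $1/3$, while a coin flip between $\pm0.6$ has variance $0.36$. PCA therefore prefers the narrower direction. When the archive is rebuilt along that direction, the same thing can happen again.

The main observation is that both descriptor and return are linear in the occupancy measure, so the best return is a concave function of the descriptor. This turns the loss in one refinement into an extremal problem in convex geometry. A simplex is extremal, and copies of it can be chained inside one MDP.

Our main contributions, all for exact QD optimization, are:

1. The sharp worst-case loss per refinement for every power weighting, and a matching exponential law for the total loss at fixed $k$ (Sec. 3.1).
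2. Collapse from random starts and, for enough features and fine grids, in true MMD (Secs. 3.1 and 3.2).
3. A refinement rule that cannot lose spread, and a lower bound for all rules that see only earlier archives (Sec. 3.3).
4. An explicit collapse at AutoQD's published dimensions, grid and calibration (Sec. 4).

## 2 Background

### 2.1 Policies and their embeddings

We consider discounted Markov Decision Processes (MDPs) with stochastic stationary policies and possibly state-dependent action sets. A policy $\pi$ has return $J(\pi)$ and normalized occupancy measure $\rho^\pi$. Its embedding is $\psi^\pi=\mathbb E_{\rho^\pi}\phi\in\mathbb R^D$, where
$$\phi(\mathbf s,\mathbf a)=\sqrt{2/D}\,\big(\cos(\mathbf w_i^\top[\mathbf s;\mathbf a]+b_i)\big)_{i\le D}$$
is the random Fourier feature map of a Gaussian kernel (Rahimi and Recht, 2007). The MMD between two policies is the distance obtained when $\phi$ is replaced by the kernel's exact feature map.

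We assume that the set of pairs $(\psi^\pi,J(\pi))$ is compact and convex. This holds in every finite MDP (Puterman, 1994, Sec. 6.9). We write $K$ for the set of embeddings.

### 2.2 Exact archives and descriptor refinement

A *descriptor* is a $k$-dimensional subspace $U\subseteq\mathbb R^D$, identified with a $D\times k$ matrix with orthonormal columns. Its *range* is $C_U=U^\top K$. We assume that the initial range has nonempty interior. For $y\in C_U$, let
$$f_U(y)=\max\{J(\pi):U^\top\psi^\pi=y\}.$$
This function is concave. A maximizer is an *elite*, and we denote its embedding by $x_U(y)$, with ties broken measurably. The *exact archive* consists of one elite for each $y$. This is the goal of QD optimization as stated for AutoQD, which a grid approximates.

Let $\bar f_U$ be $f_U$ rescaled affinely to have infimum $0$ and maximum $1$. Given a weight function $w:[0,1]\to[0,\infty)$, draw $Y\in C_U$ with density proportional to $w(\bar f_U(y))$, or uniformly if $f_U$ is constant. One *refinement* is
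$$\Sigma_t=\operatorname{Cov}\big(x_{U_t}(Y)\big),\qquad U_{t+1}=\text{span of the top $k$ eigenvectors of }\Sigma_t. \tag{1}$$

AutoQD uses $w(u)=u$, and its unweighted ablation uses $w\equiv1$. With $m$ elites it also raises every weight to at least $1/m$, which has no effect in the limit of fine grids. Its calibration is an invertible affine change of descriptor coordinates, which does not affect (1) as long as the grid covers the range.

### 2.3 Spread

The *spread* of a descriptor and the optimal spread are
$$S(U)=\max_\nu\ \det\big(U^\top\operatorname{Cov}(\nu)\,U\big)^{1/k},\qquad S^*=\max_US(U),$$
where $\nu$ ranges over probability measures on $K$. Spread has the units of a squared distance. It is positive exactly when the range has nonempty interior. Geometrically, $kS(U)$ is the geometric mean of the squared semi-axes of the smallest ellipsoid containing the range (Titterington, 1975).

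## 3 Results

### 3.1 The rate of collapse

For $p\ge0$, define
$$\kappa_{k,p}=\frac{(k+p+1)(k+p+2)}{k+1}.$$

**Theorem 1 (Bounded loss).** *Let $w(u)=u^p$ and $\kappa=\kappa_{k,p}$. For every MDP as in Sec. 2, every initial descriptor and every $t\ge0$, the iteration (1) satisfies*
$$S(U_{t+1})\ge\frac{S(U_t)}{\kappa}\qquad\text{and}\qquad S(U_t)\ge\frac{S(U_0)}{\kappa\,(32k^3\kappa^3)^{2D}}.$$

The proof is in Appendix A. To show that it is sharp, we treat any continuous weight function $w\not\equiv0$ and set
$$\kappa_w=k\,\frac{\int_0^1s^{k-1}w(1-s)\,ds}{\int_0^1s^{k+1}w(1-s)\,ds}.$$
We always have $\kappa_w>k$. For $w(u)=u^p$, the Beta integrals give $\kappa_w=\kappa_{k,p}$.

**Theorem 2 (Collapse).** *Let $w\not\equiv 0$ be continuous, let $1<\beta<\kappa_w$, and let $T\ge1$. The following hold for almost every draw of the features.*

*(a) If $D\ge k(T+1)$, then for every $U_0$ there is a finite MDP in which $S(U_0)\ge S^*/2$ and*
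$$S(U_t)=\beta^{-t}S(U_0)\qquad(0\le t\le T).$$
*The descriptor never changes after time $T$. The archive built with $U_t$ has squared diameter at most $8kS(U_t)$ in embedding space.*

*(b) For each $\varepsilon>0$ there is $N=N(k,w,\beta,\varepsilon)$, independent of $T$, with the following property. If $D\ge k(T+1)+N$, there is a finite MDP in which, with probability at least $1-\varepsilon$ over a uniformly random $U_0$,*
$$S(U_t)\le\beta^{-(t-1)}S^*\qquad(2\le t\le T+1),$$
*and the descriptor never changes after time $T+1$.*

The proof is in Appendix B. For power weights, the two theorems give
$$\sup\ \frac{S(U_0)}{S(U_T)}=\kappa_{k,p}^{\,T}\qquad\text{whenever }D\ge k(T+1),$$
where the supremum is over MDPs and initial descriptors. For fixed $k,p$, all $T\ge1$ and all $D\ge2k$, the supremum is $\exp(\Theta(\min\{T,D\}))$.

Thus more features permit a deeper collapse. Fitness weighting raises the worst-case factor from $k+2$ to $(k+2)(k+3)/(k+1)$, and no continuous weighting by normalized fitness lowers it to $k$. The lost diversity need not buy any appreciable quality: rescaling the rewards leaves (1) unchanged and makes every policy nearly optimal.

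### 3.2 Finite grids and true MMD

Theorem 2 chooses the MDP after the features. The collapse does not rely on this, or on any inaccuracy of the embedding. A *grid run* uses, at each stage, a grid of congruent closed cells covering the range. It stores an exactly optimal policy in each nonempty cell and applies PCA with AutoQD's weights, including the floor $1/m$.

**Theorem 3 (Collapse in MMD).** *Let $1<\beta<\kappa_{k,1}$, $T\ge1$ and $\varepsilon>0$. There are a finite MDP, $k+1$ policies in it, and constants $D_0,\delta_0>0$ such that the following holds for every $D\ge D_0$, with probability at least $1-\varepsilon$ over the features. Let $U_0$ be spanned by the differences of the embeddings of these policies. In every grid run from $U_0$ with cells of diameter at most $\delta_0$,*
$$\operatorname{diam}_{\mathrm{MMD}}(\text{archive }t)\le2\beta^{-t/2}\operatorname{diam}_{\mathrm{MMD}}(\text{archive }0)\qquad(0\le t\le T).$$

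The proof is in Appendix C.

### 3.3 How far refinement can be improved

The loss comes from judging the old descriptor by a population that fills its range instead of one that spans it. The following rule removes this bias.

> **Algorithm 1: Refinement with optimal-design weights**
>
> For $t=0,1,2,\dots$:
> 1. Build the exact archive for $U_t$.
> 2. Choose a distribution $\nu_t$ on the archive that maximizes $\log\det(U_t^\top\operatorname{Cov}(\nu_t)U_t)$.
> 3. Let $U_{t+1}$ be the span of the top $k$ eigenvectors of $\operatorname{Cov}(\nu_t)$.

Step 2 is the concave maximization known as D-optimal design (Kiefer and Wolfowitz, 1960). A quality requirement can be imposed by restricting to policies with $J\ge J_{\min}$, which preserves convexity.

**Theorem 4 (Achievable spread).**

*(a) Algorithm 1 satisfies $S(U_{t+1})\ge S(U_t)$ for all $t$. If $U_0$ is uniformly random, then with probability at least $3/4$ we have $S(U_t)\ge c\,(k/D)\,S^*$ for all $t$, where $c>0$ is universal.*

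*(b) Consider any randomized rule that chooses each $U_t$ from the embeddings and returns in the earlier exact archives, with ties between elites broken lexicographically by embedding. For every $T$ and almost every draw of the features, there is a finite MDP in which, with probability at least $3/4$,*
$$S(U_t)\le\frac{32\,(k+\ln(T+1))}{D}\,S^*\qquad(0\le t\le T).$$

The proof is in Appendix D. For $T\le e^k$, Algorithm 1 is therefore worst-case optimal among these rules up to a universal constant. The fraction $k/D$ comes from the random start, and Algorithm 1 preserves it. By Theorem 2(b), AutoQD's rule can reduce it to $e^{-\Omega(D)}$ for fixed $k$, given enough refinements.

## 4 An example with the published hyperparameters

AutoQD's experiments use $k=4$, $D=100$ and five refinements. In the model of Sec. 2, $\kappa_{4,1}=8.4$, so the worst-case loss of spread is $8.4^5\approx41{,}821$.

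The experiments also use a coarse grid, with ten cells per axis on $[-1.2,1.2]^4$. Each principal axis is calibrated so that the archive's 5% and 95% quantiles map to $-1$ and $1$. Collapse survives these choices, at a slower rate.

**Proposition 5.** *Use the dimensions, grid, calibration and weights just described, with closed cells and an exactly optimal policy in each cell. For almost every draw of the features, there are a finite MDP and an initial descriptor for which archive $t$ is, in embedding space, an isometric copy of archive $0$ scaled by $(2/3)^t$, for all $t\le23$.*

The construction is in Appendix E. All $10^4$ cells are filled at every stage, so archive coverage gives no sign of the collapse. Yet after five refinements every distance has shrunk by a factor of about $7.6$.

## 5 Related work

**Unsupervised QD.** Cully (2019) introduced the alternation between archive filling and descriptor learning, with PCA or an autoencoder. Hedayatian and Nikolaidis (2026, Appendices C and F) warn that fitness weighting may confine the search, and they report early convergence in two environments. Coiffard et al. (2025) study periodic extinction events experimentally. We know of no earlier rate, upper or lower, for the diversity lost by this alternation.

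**Embedding guarantees.** Uniform kernel approximation (Rahimi and Recht, 2007) controls squared MMD for all distributions on a compact set, and Dutta and Dutta (2026) give such bounds on manifolds. Theorem 3 shows that no improvement in embedding accuracy rules out collapse.

**Feedback loops in learning.** Retraining on model-dependent data is studied in performative prediction (Perdomo et al., 2020; Hardt, 2026) and in work on model collapse (Shumailov et al., 2024). Song et al. (2026) describe collapse through a linearized covariance recursion. Our loop has no sampling error, and its data come from an exact optimizer with access to every policy.

**Convex geometry.** For $p=0$, Lemma 1 below follows from the circumradius bound of Kannan, Lovász and Simonovits (1995), and its proof begins with their radial argument. Its second step is a classical moment comparison of the kind in Borell (1973). The bound on total loss uses a determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Theorem 4(b) adapts the hidden-direction argument for oracle approximation of diameters (Brieden et al., 2001).

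## 6 Conclusion

With exact archives, AutoQD's refinement can lose a factor approaching $(k+2)(k+3)/(k+1)$ in spread at every step until the embedding dimensions run out, and it never loses more in one step. Changing the PCA weights removes the loss and attains the best worst-case order of spread for up to $e^k$ refinements.

**Limitations.** These are worst-case results for exact optimization over stochastic policies with a fixed feature map. They do not say how often collapse occurs on benchmarks. Theorem 1 assumes that the grid covers the range, which quantile calibration does not ensure in general. Only Theorem 3 fixes the hard MDP before the features, and we do not quantify its $D_0$ or $\delta_0$.

**Future work.** When $T$ exceeds $D/k$, our exponents match only up to a factor depending on $k$. For $T>e^k$, the two parts of Theorem 4 differ by a factor of order $(\log T)/k$. It would also be useful to know how much protection a moderate number of random features gives when the MDP is fixed first.

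## A Proof of Theorem 1

The proof has three steps.

1. We compare the weighted archive with any other population on the same range.
2. We deduce the bound for one refinement.
3. We show that repeated large losses require new dimensions.

### A.1 A covariance inequality

**Lemma 1.** *Let $C\subset\mathbb R^k$ be a convex body and $\bar f:C\to[0,1]$ a concave function that is not identically zero. Let $Y$ have density proportional to $\bar f^{\,p}$, and let $\Gamma=\operatorname{Cov}Y$. Every random vector $Y'$ in $C$ satisfies*
$$\operatorname{tr}(\Gamma^{-1}\operatorname{Cov}Y')\le k\,\kappa_{k,p}.$$

*Proof.* Put $n=k+p$, and first suppose $p>0$. Let $Z=(Y,H)$ have density proportional to $h^{p-1}$ on the convex set
$$B=\{(y,h):y\in C,\ 0\le h\le\bar f(y)\}.$$
Its first marginal is the required law of $Y$. Let $m$ and $\Lambda$ be the mean and covariance of $Z$, and write $\|z\|^2=z^\top\Lambda^{-1}z$.

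Fix $z\in C\times\{0\}$. In polar coordinates about $z$, the radial density is proportional to $r^kr^{p-1}=r^{n-1}$. Hence $Z-z=RW$, where $z+W$ is the point at which the ray leaves $B$, and $R$ is independent of $W$ with density $nr^{n-1}$ on $[0,1]$. For every vector $u$,
$$u^\top\Lambda u+\langle u,m-z\rangle^2=\mathbb ER^2\,\mathbb E\langle u,W\rangle^2\ge\frac{\mathbb ER^2}{(\mathbb ER)^2}\langle u,m-z\rangle^2.$$
Since $\mathbb ER^2/(\mathbb ER)^2=1+1/(n(n+2))$, this gives
$$\|z-m\|^2\le n(n+2). \tag{2}$$
For $p=0$, the same argument with $Z=Y$ and $B=C$ gives (2) for every $z\in C$. This proves the lemma in that case, since $\kappa_{k,0}=k+2$.

We return to $p>0$ and bound $\|z-m\|$ from below. The density of $H$ is proportional to $h^{p-1}\xi(h)^k$, where $\xi(h)=\operatorname{vol}\{\bar f\ge h\}^{1/k}$. By the Brunn–Minkowski inequality, $\xi$ is concave on its support. Let $H'$ be a multiple of a $\operatorname{Beta}(p,k+1)$ variable with $\mathbb EH'=\mathbb EH$. Its density is proportional to $h^{p-1}(1-h/b)_+^k$ for some $b>0$.

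A concave function minus a convex function is concave. So the set where the density of $H$ exceeds that of $H'$ is empty or an interval, with endpoints $h_1,h_2$. In the first case the laws agree. In the second, integrating $(h-h_1)(h-h_2)$ against the difference of the densities gives $\mathbb EH^2\le\mathbb EH'^2$. Therefore, for every $z\in C\times\{0\}$,
$$\|z-m\|^2\ge\frac{(\mathbb EH)^2}{\operatorname{Var}H}\ge\frac{(\mathbb EH')^2}{\operatorname{Var}H'}=\frac{p(n+2)}{k+1}. \tag{3}$$

Let $Z'=(Y',0)$. Applying (2) to $Z'$ and (3) to $\mathbb EZ'$ gives
$$\mathbb E\|Z'-\mathbb EZ'\|^2=\mathbb E\|Z'-m\|^2-\|\mathbb EZ'-m\|^2\le(n+2)\Big(n-\frac p{k+1}\Big)=k\,\kappa_{k,p}.$$
By the Schur complement formula, the upper left block of $\Lambda^{-1}$ dominates $\Gamma^{-1}$. The left side is thus at least $\operatorname{tr}(\Gamma^{-1}\operatorname{Cov}Y')$. ∎

### A.2 One refinement

Apply Lemma 1 on $C_{U_t}$, where $\Gamma=U_t^\top\Sigma_tU_t$. If $f_{U_t}$ is constant, use the case $p=0$ and $\kappa_{k,0}\le\kappa$. The arithmetic–geometric mean inequality gives $S(U_t)\le\kappa\det(\Gamma)^{1/k}$. Writing $\lambda_j$ for the $j$th largest eigenvalue, interlacing gives
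$$S(U_{t+1})\ge\Big(\prod_{j\le k}\lambda_j(\Sigma_t)\Big)^{1/k}\ge\det(\Gamma)^{1/k}\ge S(U_t)/\kappa. \tag{4}$$
In particular, every range has nonempty interior. With $L=k\kappa$, Lemma 1 also gives
$$u^\top\Sigma_{t'}u\le L\,u^\top\Sigma_tu\qquad\text{for all }t,t'\text{ and all }u\in U_t. \tag{5}$$

### A.3 The total loss

Let $q=1/(32L^3)$. We claim that $\lambda_j(\Sigma_t)>q^{2D}\lambda_j(\Sigma_0)$ for all $j\le k$ and all $t$. Together with (4), this proves the second bound of the theorem.

Suppose the claim fails for some $j$. For $1\le i\le2D$, put $s_i=q^i\lambda_j(\Sigma_0)$, and let $t_i\ge1$ be the first time at which $\lambda_j(\Sigma_{t_i})\le s_i$. The top $j$ eigenvectors of $\Sigma_{t_i-1}$ span a subspace of $U_{t_i}$. Choose in it a unit vector $u_i$ orthogonal to the top $j-1$ eigenvectors of $\Sigma_{t_i}$.

Let $\alpha_i=u_i^\top\Sigma_{t_i}u_i$. Orthogonality gives $\alpha_i\le s_i$ and $|\Sigma_{t_i}u_i|^2\le s_i\alpha_i$. Since $u_i^\top\Sigma_{t_i-1}u_i>s_i$, inequality (5) gives $\alpha_i>s_i/L$. So the vectors $a_i=\Sigma_{t_i}u_i/\sqrt{s_i\alpha_i}$ satisfy
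$$|a_i|\le1,\qquad\langle a_i,u_i\rangle^2\ge\frac1L,\qquad\langle a_i,u_l\rangle^2\le\frac{u_l^\top\Sigma_{t_i}u_l}{s_i}\le Lq^{\,l-i}.$$
The last chain uses Cauchy–Schwarz and then (5).

Put $\eta=2Lq=1/(16L^2)$ and $B_l=\eta I+\sum_{i<l}a_ia_i^\top$. Then $u_l^\top B_lu_l\le2\eta$, and hence
$$\frac{\det B_{l+1}}{\det B_l}=1+a_l^\top B_l^{-1}a_l\ge\frac{\langle a_l,u_l\rangle^2}{u_l^\top B_lu_l}\ge\frac1{2L\eta}=8L.$$
Thus $\det B_{2D+1}\ge\eta^D(8L)^{2D}=4^D$. But $\operatorname{tr}B_{2D+1}\le(\eta+2)D$, so the determinant is at most $(\eta+2)^D<4^D$. This is a contradiction. ∎

## B Proof of Theorem 2

The proof has four steps.

1. We reduce to choosing a finite list of embeddings and returns.
2. We build an archive that fills one simplex while sitting near the vertices of a smaller one.
3. We chain these archives, which proves (a).
4. We add policies that steer a random start into the chain, which proves (b).

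### B.1 From arms to MDPs

An *arm system* is a finite list of pairs $(x_a,r_a)\in\mathbb R^n\times\mathbb R$. A policy is a mixture $q$ of arms, with embedding $\sum_aq_ax_a$ and return $\sum_aq_ar_a$.

**Lemma 2.** *(i) For almost every draw of the features, every arm system in $\mathbb R^D$ is realized exactly by a finite MDP, up to a translation and a positive scaling of the embeddings. The same translation and scaling work for all systems with $|x_a|\le1$.*

*(ii) For the exact kernel embedding, every arm system is realized to any prescribed accuracy, up to a translation, a fixed positive scaling and an isometry.*

*Proof.* States and actions are real numbers. At the initial state $\mathbf s_0$, arm $a$ is an action $\xi_a$ with reward $r_a$. It leads to absorbing states $z_0,\dots,z_n$ with probabilities $P_a(i)$. These states have the single action $0$ and reward $0$. With discount factor $\gamma$, the embedding of $q$ is
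$$\sum_aq_a\Big[(1-\gamma)\phi(\mathbf s_0,\xi_a)+\gamma\sum_iP_a(i)\phi(z_i,0)\Big].$$

For (i), take $n=D$. Almost surely, the state coordinates of the frequencies are nonzero and have distinct absolute values. The constant function and the coordinates of $z\mapsto\phi(z,0)$ are then linearly independent. So we can choose the $z_i$ to make the points $\phi(z_i,0)$ affinely independent. Let $c$ be their centroid. For small $\eta>0$ and distinct actions $\xi_a$ close to $0$, the point
$$c+\gamma^{-1}\big[\eta x_a-(1-\gamma)\big(\phi(\mathbf s_0,\xi_a)-\phi(\mathbf s_0,0)\big)\big]$$
lies in their convex hull. Let $P_a$ be its barycentric coordinates. The embedding of $q$ is then a constant plus $\eta\sum_aq_ax_a$.

For (ii), the exact Gaussian features of distinct points are linearly independent. Identify $\mathbb R^n$ isometrically with the direction space of their affine hull, and use the barycentric coordinates of $c+\eta x_a/\gamma$. The error tends to zero as the actions $\xi_a$ tend to $0$. ∎

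Translations and scalings do not affect our claims, so we work with arm systems. We will use the following exchange property.

> **(★)** If a mixture is optimal for its own descriptor value, then so is every mixture of the arms that it uses.

Indeed, any such mixture can be split off from the original with a small positive weight. Improving it would improve the original.

### B.2 One stage

Let $\Delta\subset\mathbb R^k$ be the regular simplex whose vertices $v_0,\dots,v_k$ satisfy $\sum_iv_i=0$ and $\frac1{k+1}\sum_iv_iv_i^\top=I$. Then $|v_i|^2=k$ and $|v_i-v_{i'}|^2=2k+2$ for $i\ne i'$. Let $g(y)=\min\{s\ge0:y\in s\Delta\}$, which is convex and positively homogeneous.

For an integer $M$, define levels $s_j=j/M$ for $0\le j\le M$, and let $h(s)=s+s^2/M$. A bar denotes linear interpolation between levels. Thus $\bar h$ is increasing and convex, with a strict kink at each interior level.

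Let $Y\in\Delta$ have density proportional to $w(1-\bar h(g(y))/h(1))$. Then $Y=RZ$, where $R=g(Y)$ is independent of $Z\in\partial\Delta$ and has density proportional to
$$s^{k-1}w\big(1-\bar h(s)/h(1)\big).$$
The law of $Z$ does not depend on $w$. The uniform law on $\Delta$ has mean $0$, covariance $I/(k+2)$ and $\mathbb ER^2=k/(k+2)$. Hence $\mathbb EZ=0$ and $\operatorname{Cov}Z=I/k$. For general $w$, it follows that $\operatorname{Cov}Y=(\mathbb ER^2/k)I$.

**Lemma 3.** *For large $M$ there are $\sigma_0,\dots,\sigma_M$ in the interior of $\Delta$, with $\sigma_0=\sigma_1=0$, such that*
$$\mathbb E\bar\sigma(R)=0\qquad\text{and}\qquad\beta^{-1}\operatorname{Cov}\bar\sigma(R)\succ\operatorname{Cov}Y.$$

*Proof.* As $M\to\infty$, the density of $R$ converges uniformly to one proportional to $s^{k-1}w(1-s)$. In particular, $\mathbb ER^2/k\to1/\kappa_w$. Split $[0,1]$ into $k+1$ intervals of equal limiting probability, and fix $\theta$ with $\sqrt{\beta/\kappa_w}<\theta<1$.

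For $j\ge2$, set $\sigma_j=\theta v_i-m_M$ when $s_j$ lies in the $i$th interval. Choose the common shift $m_M$ so that $\mathbb E\bar\sigma(R)=0$. By bounded convergence, $m_M\to0$ and $\operatorname{Cov}\bar\sigma(R)\to\theta^2I$. Both conclusions follow for large $M$. ∎

Fix such an $M$ and such vectors. They depend only on $k,w,\beta$.

### B.3 The chain

Let $\alpha=\beta^{-1/2}$ and $c_t=(2M)^{-t}$. Take mutually orthogonal copies $E_0,\dots,E_T$ of $\mathbb R^k$, and write $[y]_t$ for the copy of $y$ in $E_t$. The system has a *null arm*, with embedding $0$, return $0$ and level $0$. It also has *chain arms* of stage $t\in\{0,\dots,T\}$, level $s_j$ with $j\ge1$, and vertex $i$:
$$x_{t,j,i}=\alpha^t[s_jv_i]_t+\alpha^{t+1}[\sigma_j]_{t+1},\qquad r_{t,j,i}=-c_th(s_j).$$
The second term of the embedding is omitted when $t=T$. Our choice of $c_t$ ensures that
$$c_th(s_1)>c_{t+1}h(1). \tag{6}$$

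**Lemma 4.** *Under the descriptor $E_t$, with coordinates divided by $\alpha^t$, the range is $\Delta$ and the best return is $F_t(y)=-c_t\bar h(g(y))$. Every elite at $y$ uses only the null arm and stage-$t$ arms, and has embedding*
$$\alpha^t[y]_t+\alpha^{t+1}[\bar\sigma(g(y))]_{t+1},$$
*with the second term omitted when $t=T$.*

*Proof.* Let $y_a$ be the descriptor value of arm $a$. It is $s_jv_i$ for stage $t$, $\sigma_j$ for stage $t-1$, and $0$ otherwise. So the range is $\Delta$.

We have $r_a\le F_t(y_a)$, with equality only for the null arm and stage-$t$ arms. For stage $t-1$ this follows from (6), and for the other stages from $r_a<0$. Since $F_t$ is concave, no mixture at $y$ has return above $F_t(y)$.

To attain this value, write $y=g(y)z$ with $z\in\Delta$. Choose the vertex at random with mean $z$. Independently, choose between the two levels adjacent to $g(y)$, with mean $g(y)$.

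Every optimal mixture therefore uses only the stated arms. Its mean level is at least $g(y)$, by convexity of $g$. Since $\bar h$ is strictly increasing and has strict kinks, optimality forces exactly the level distribution just described. This determines the embedding. ∎

Suppose $U_t=E_t$ with $t<T$. By Lemma 4, the weighted descriptor value has the law of $Y=RZ$. Since $Z$ is centered and independent of $R$, the variables $Y$ and $\bar\sigma(R)$ are uncorrelated. Thus $\Sigma_t$ has just two nonzero blocks:
$$\alpha^{2t}\operatorname{Cov}Y\ \text{ on }E_t,\qquad\alpha^{2t}\beta^{-1}\operatorname{Cov}\bar\sigma(R)\ \text{ on }E_{t+1}.$$
Lemma 3 gives $U_{t+1}=E_{t+1}$. For $t=T$, the archive lies in $E_T$, so $E_T$ is a fixed point.

Every distribution on $\Delta$ has covariance of trace at most $k$, and the uniform distribution on the vertices has covariance $I$. Hence $S(E_t)=\beta^{-t}$. Stage-$t$ arms have squared norm at most $2k\beta^{-t}$. This gives both $S^*\le2$ and the diameter bound. Taking $E_0=U_0$ proves (a).

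### B.4 A random start

Add an orthogonal subspace $E_*$ with orthonormal basis $e_1,\dots,e_N$. For $1\le j\le M$ and $1\le i\le N$, add *entry arms* of level $s_j$, with
$$\text{embedding }\ \pm\zeta s_je_i+\tau[\sigma_j]_0\qquad\text{and return }\ -c_{T+1}h(s_j).$$
The constants $\tau,\zeta\in(0,1]$ are chosen below. By (6), every entry arm has a higher return than every chain arm.

**The first refinement.** Represent $U_0$ as the row space of a standard Gaussian $k\times D$ matrix $A$. The images under $A$ of all chain arms, and of all $\tau[\sigma_j]_0$, have norm at most $\sqrt k\sum_t\alpha^t\|A|_{E_t}\|$. The expectation of this quantity is bounded independently of $T$.

The polytope $P=\zeta\operatorname{conv}\{\pm Ae_i\}$ contains any given ball with probability tending to one as $N\to\infty$. So for each $\delta\in(0,1/2]$ and each $\zeta$ there is an $N$, independent of $T$, such that all these images lie in $\delta P$ with probability at least $1-\varepsilon$. We assume this event, and write $\|\cdot\|_P$ for the norm with unit ball $P$.

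Among the null and entry arms, mixing two adjacent levels with mean $s\ge\delta$ reaches every point of
$$sP+\tau A[\bar\sigma(s)]_0\supseteq(s-\delta)P.$$
In particular, the entry arms reach the descriptor value of every chain arm, with a higher return. So no elite uses a chain arm, and the range lies between $(1-\delta)P$ and $(1+\delta)P$.

If $\|y\|_P=s\le1-\delta$, an elite at $y$ has mean level at least $s-\delta$, and its mean value of $h$ is at most $\bar h(s+\delta)$. Let $\delta\to0$. By compactness of the set of distributions on the $M+1$ levels, and by the equality case in Lemma 4, the level distribution converges to the one on adjacent levels with mean $s$. The convergence is uniform in $s$ and $P$. The normalized fitness likewise converges uniformly to $1-\bar h(s)/h(1)$.

Under the uniform law on any $P$, the norm $\|y\|_P$ has density $ks^{k-1}$. Hence the covariance of the archive's $E_0$ component, divided by $\tau^2$, converges to $\operatorname{Cov}\bar\sigma(R)\succ0$. We may therefore fix $\delta$ and $b\in(0,1]$, depending only on $k,w,\beta$, so that this covariance is at least $b^2\tau^2I$.

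Set $\zeta=b\tau/2$. The archive lies in $E_0\oplus E_*$, and hence so does $U_1$. Every unit vector $u=u_0+u_*\in U_1$ satisfies
$$b\tau\le(u^\top\Sigma_0u)^{1/2}\le\sqrt k\,\tau|u_0|+\zeta,$$
so $|u_0|\ge b/(2\sqrt k)$. Thus $U_1$ is a graph over $E_0$. Up to an invertible change of coordinates, the new descriptor is $x\mapsto x_0+Qx_*$, with $\|Q\|\le2\sqrt k/b$. Here $x_0$ and $x_*$ are the components of $x$ in $E_0$ and $E_*$.

**The second refinement.** We show that this refinement removes the error $Q$ exactly. The stage-$0$ arms now have descriptor values $s_jv_i$. The other chain arms have value $0$ and are never used, because the null arm is better. The entry arms have values of norm at most $2\sqrt k\,\tau$.

Let $m$ lie strictly between the first two slopes of $\bar h$. Define $\tilde h=\bar h$ on $[s_1,1]$, and
$$\tilde h(s)=\max\{0,\,h(s_1)-m(s_1-s)\}\qquad\text{on }[0,s_1].$$
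This function is convex and nondecreasing, has a strict kink at $s_1$, and vanishes near $0$. For small $\tau$, the range is $\Delta$ and every arm satisfies $r_a\le-\tilde h(g(y_a))$.

Suppose $g(y)\in[s_j,s_{j+1}]$ with $j\ge1$. Bounding $\tilde h$ from below by the line that agrees with it on this interval shows that the best return is $F_0(y)$. It also shows that every arm used by an elite has $g(y_a)\in[s_j,s_{j+1}]$. These are stage-$0$ arms, so the elite is the one in Lemma 4.

Suppose instead that $g(y)<s_1$ and that an elite $q$ uses a stage-$0$ arm $a$ of level at least $s_2$. Some proper mixture of $q$ and $a$ has a descriptor value $y'$ with $g(y')=s_1$, and it is optimal by (★). By the previous case, $q$ uses only stage-$0$ arms. Its return is then at most $-h(s_1)<F_0(y)$, a contradiction. Since $\sigma_1=0$, elites in this central region have no $E_1$ component.

The maximum and minimum of the fitness are as in Lemma 4. So the archive and its unnormalized weights are unchanged wherever the $E_1$ component is nonzero. This component therefore still has mean zero and is uncorrelated with every other component. In other words, $E_1$ is an invariant subspace of $\Sigma_1$.

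Replacing the entry arms in a mixture by the null arm does not lower its return, and moves its descriptor value by at most $2\sqrt k\,\tau$. Hence the best return converges uniformly to $F_0$ as $\tau\to0$. Also $|x_*|\le\zeta\to0$ and $|x_0-y|\le\sqrt k\,\tau$. So $\Sigma_1$ converges in operator norm to the covariance of archive $0$ in Sec. B.3, uniformly in $Q$, $N$ and $T$. The eigenvalue gap persists for some $\tau$ depending only on $k,w,\beta$, and then $U_2=E_1$.

From now on the entry arms have descriptor value $0$ and negative return, so they are never used. Section B.3 gives $U_t=E_{t-1}$ for $2\le t\le T+1$, and $E_T$ is a fixed point. Since $S^*\ge S(E_0)\ge1$, part (b) follows. The constants were chosen in the order $M,\delta,b,\tau,\zeta,N$, and none depends on $T$. ∎

## C Proof of Theorem 3

Use the chain of Sec. B.3 with $w(u)=u$, realized as in Lemma 2(ii). The $k+1$ initial policies are the stage-$0$ arms of level $1$, whose differences span $E_0$. Subtract the null arm's embedding and undo the scaling.

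The Gram matrix of the arms under the exact kernel can be made arbitrarily close to the ideal one. For a fixed MDP, the Gram matrix under random features converges to the kernel one in probability as $D\to\infty$. It therefore suffices to prove the inequality eventually along any sequence of runs in which both Gram matrices tend to the ideal one and the cell diameters tend to zero.

Taking square roots of Gram matrices, we place the embedded arms isometrically in a fixed Euclidean space so that they converge to the ideal arms. Then $U_0\to E_0$. Assume inductively that $U_t\to E_t$, and normalize coordinates as in Lemma 4.

Let $y$ be interior to $\Delta$. Any sequence of descriptor values tending to $y$ is eventually attained by mixtures whose returns tend to $F_t(y)$. To see this, take an ideal elite at $y$ and correct its descriptor value with a vanishing weight on the stage-$t$ arms of level $1$. This has two consequences.

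First, every arm other than the null and stage-$t$ arms has $y_a$ interior to $\Delta$ and $r_a<F_t(y_a)$. Eventually such an arm is not optimal for its own descriptor value. By (★), no cell's elite uses it.

Second, consider the elite of a cell containing an interior point $y$. Each of its limit points is an ideal elite at $y$. By Lemma 4, its embedding and return converge to the ideal ones.

The maximum return in the archive is $0$, and the minimum tends to $-c_th(1)$. The floor $1/m$ tends to zero, and the indicator of the union of the nonempty cells converges almost everywhere to that of $\Delta$. Since the cells have equal volume, bounded convergence shows that the weighted covariance tends to the ideal $\Sigma_t$. For $t<T$, the eigenvalue gap gives $U_{t+1}\to E_{t+1}$, completing the induction.

MMD between mixtures converges uniformly to the ideal distance. By the first consequence, the MMD diameter of archive $t$ has upper limit at most $\sqrt{8k}\,\alpha^t$. By the second, that of archive $0$ has lower limit at least $|v_0-v_1|=\sqrt{2k+2}$. Since $\sqrt{8k}<2\sqrt{2k+2}$, the theorem follows. ∎

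## D Proof of Theorem 4

**Part (a).** The archive projects onto the whole range, so $\det(U_t^\top\operatorname{Cov}(\nu_t)U_t)=S(U_t)^k$. By interlacing, replacing $U_t$ with $U_{t+1}$ cannot decrease this determinant. Hence $S(U_{t+1})\ge S(U_t)$.

Let $\nu$ attain $S^*$, and let $V$ consist of the top $k$ eigenvectors of $\operatorname{Cov}(\nu)$. The corresponding eigenvalues have product $(S^*)^k$. Write $U_0=G(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $D\times k$ matrix. Then
$$S(U_0)^k\ge(S^*)^k\,\frac{\det(V^\top G)^2}{\det(G^\top G)}.$$
The numerator is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$. By Jensen's inequality,
$$\mathbb E(\chi_i^2/i)^{-1/4}\le\mathbb E(\chi_1^2)^{-1/4}<2.$$
By Markov's inequality, the numerator is at least $16^{-4k}k!$ with probability at least $1-8^{-k}$. Also $\det(G^\top G)^{1/k}\le\|G\|_F^2/k\le8D$ with probability at least $7/8$. Since $(k!)^{1/k}\ge k/e$, the claim holds with $c=16^{-4}/(8e)$.

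**Part (b).** Let $r^2=8(k+\ln(T+1))/D$. We may assume $4r^2<1$, since otherwise the claim is trivial. Choose a polytope $K_0$ between the centered balls of radii $r$ and $2r$, and make its vertices arms with return $0$. Add hidden arms $\pm e_1,\dots,\pm e_k$ with return $-1$, where the $e_i$ form a uniformly random orthonormal frame. The uniform distribution on the hidden arms shows that $S^*\ge1/k$. By Lemma 2(i), we can realize all these systems with the same translation and scaling.

Fix the rule's randomness and run it on $K_0$ alone. This gives descriptors $U_0,\dots,U_T$ that are independent of the frame. For a uniform unit vector $e$, a fixed $U$ with $k<D$, and $\xi>1$, Dasgupta and Gupta (2003, Lemma 2.2) show that
$$\Pr\big[|U^\top e|^2\ge\xi k/D\big]\le\exp\big(\tfrac k2(1-\xi+\ln\xi)\big).$$
For $\xi=r^2D/k\ge8$, the right side is at most $e^{-\xi k/4}=e^{-2k}(T+1)^{-2}$. A union bound shows that $|U_t^\top e_i|\le r$ for all $t$ and $i$, with probability at least $1-e^{-2}>3/4$.

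On this event, the hidden arms do not enlarge any range and no elite uses them. By induction, the rule sees the same archives and chooses the same descriptors in the full system. Each range lies in the ball of radius $2r$, so $S(U_t)\le4r^2/k\le4r^2S^*$. Averaging over the frame gives one fixed MDP for which the bound holds with the stated probability. ∎

## E Proof of Proposition 5

Take orthonormal vectors $e_{t,j}$ for $0\le t\le24$ and $1\le j\le4$. Let $\alpha=2/3$, $d_j=1+j/1000$ and $h_l=l+\epsilon l^2$, with $\epsilon>0$ small. Chain $j$ has a null arm and, for $0\le t\le24$ and $1\le l\le5$, arms with
$$\text{embedding }\ \pm d_j\big(0.24\,l\,\alpha^te_{t,j}+\sigma_l\alpha^{t+1}e_{t+1,j}\big)\qquad\text{and return }\ -10^{-t}h_l.$$
The second term is omitted when $t=24$. We set $\sigma_1=\sigma_4=1$, $\sigma_3=-1$ and $\sigma_0=\sigma_5=0$, and choose $\sigma_2\in(-1,1)$ below. An arm of the full system selects one arm from each chain and adds their embeddings and returns. Lemma 2(i) realizes this system with $D=100$.

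Suppose that the calibrated descriptor at stage $t\le23$ is
$$y_j=\langle x,e_{t,j}\rangle/(d_j\alpha^t),\qquad j=1,\dots,4.$$
We take this as the initial descriptor for $t=0$. Its range is exactly $[-1.2,1.2]^4$, and optimization within a cell separates over the chains.

As in Lemma 4, arms of other stages are never used. The best return in chain $j$ is $-10^{-t}$ times the linear interpolation of $h_l$ at $l=|y_j|/0.24$. In each grid interval it is maximized at the endpoint nearest zero. There it is attained only by the null arm or by a single stage-$t$ arm.

The cells are thus indexed by a sign and a level $l_j\in\{0,\dots,4\}$ for each chain. Their weights are proportional to
$$\max\Big\{1-\frac{h_{l_1}+h_{l_2}+h_{l_3}+h_{l_4}}{4h_4},\ 10^{-4}\Big\}.$$
Let $\pi_l$ be the resulting marginal probability of level $l$, which depends on neither $t$ nor $j$. For small $\epsilon$, it is within $10^{-5}$ of $(10-l)/40$. Choose $\sigma_2$ so that $\sum_l\pi_l\,l\,\sigma_l=0$. Then $\sigma_2$ is within $10^{-3}$ of $-3/4$.

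The weights do not depend on the signs, so all means and all covariances between chains vanish. The choice of $\sigma_2$ removes the covariance within each chain. Thus the weighted covariance is diagonal. After division by $d_j^2\alpha^{2t}$, its entries along $e_{t,j}$ and $e_{t+1,j}$ are
$$0.24^2\sum_l\pi_ll^2<0.289\qquad\text{and}\qquad\frac49\sum_l\pi_l\sigma_l^2>0.294.$$
Since $d_4^2/d_1^2<1.007$, the top four eigenvectors are the $e_{t+1,j}$. Their eigenvalues are distinct, because the $d_j$ are.

Along $e_{t+1,j}$, the archive's extreme values are $\pm d_j\alpha^{t+1}$, and each is taken by 30% of the cells. They are therefore the 5% and 95% quantiles. Calibration produces the assumed descriptor for stage $t+1$, up to the order and signs of its axes. By induction, archive $t$ is archive $0$ shifted by $t$ blocks and scaled by $\alpha^t$. ∎
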